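# Lower Bounds on Learning Curves at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong minimax lower bound provides a single distribution on which a given learner has large error, but only for infinitely many sample sizes. We ask which such bounds are *persistent*, meaning that they hold for all sufficiently large sample sizes.

We answer this using the VCL trees of Bousquet, Hanneke, Moran, Shafer and Tolstikhin (2023). If a class has positive VCL dimension, then every learner has expected error at least $1/(5n)$ on some realizable distribution, for every $n$. For half-spaces in $\mathbb R^d$ the persistent rate is $\Theta(d/n)$. The marginal of the hard distribution must, however, depend on the learner. For any fixed marginal and any class of VCL dimension $d$, some learner has error $\tilde O(n^{-1-1/d})$ infinitely often on every target, and this exponent is optimal. Finally, classes that require arbitrarily slow rates have a persistent lower bound of order $\log n/n$. For some of them nothing larger persists, and for others the persistent exponent is any prescribed number in $(0,1)$.

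## 1 Introduction

A lower bound in learning theory should certify that a given amount of data is not enough. The classical VC bounds do so at every sample size $n$, but use a new distribution for each $n$. Schuurmans (1997) and Antos and Lugosi (1998) proved lower bounds for a single distribution. In exchange, their bounds hold only for infinitely many $n$.

The theory of universal learning has inherited this quantifier. Write $\ell_n(A,\mathcal D)$ for the expected error of a learner $A$ on $n$ examples from $\mathcal D$. The two basic results are as follows (definitions appear in Section 2).

**Theorem 1.1** (Bousquet, Hanneke, Moran, van Handel and Yehudayoff, 2021). *If $\mathsf{VCL}(\mathcal H)=0$, some learner has $\ell_n\le Ce^{-cn}$ on every realizable distribution. If $\mathcal H$ shatters no strong VCL tree, some learner has $\ell_n\le C/n$. Here $C,c>0$ depend on the distribution. If $\mathcal H$ shatters a strong VCL tree, then for every $R(n)\to0$ and every learner, some realizable distribution has $\ell_n\ge R(n)$ infinitely often.*

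**Theorem 1.2** (Bousquet, Hanneke, Moran, Shafer and Tolstikhin, 2023). *Let $1\le d=\mathsf{VCL}(\mathcal H)<\infty$. Some learner has $\ell_n\le O(d)/n+Ce^{-cn}$ on every realizable distribution. Conversely, there is a marginal $\mu$ such that every learner has $\ell_n\ge\Omega(d)/n$ infinitely often on some realizable distribution with marginal $\mu$. The constants in $O$ and $\Omega$ are universal.*

Both theorems leave room for a learner that beats the lower bound infinitely often on every distribution.

> **Question 1.3 (Persistent Lower Bound).** Which of these lower bounds can be witnessed by one distribution at *all* sufficiently large sample sizes?

We know of no earlier answer, even for thresholds on the line.

### 1.1 Main Results

1. The linear lower bound persists for every class that has one, and holds from $n=1$ onward. For half-spaces in $\mathbb R^d$ it persists with the optimal order $d/n$ (Theorems 3.1 and 3.5).

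2. With a fixed marginal, the lower bound of Theorem 1.2 never persists. One learner attains $\tilde O(n^{-1-1/d})$ infinitely often on every target. The exponent is optimal for half-spaces and for all classes of VCL dimension 1 (Theorem 3.3).

3. A class shatters a strong VCL tree if and only if it has a persistent lower bound of order $\log n/n$. This order cannot be increased in general, so arbitrarily slow rates need not persist (Theorems 3.1 and 3.4).

4. Every exponent in $(0,1)$ is the optimal persistent exponent of some class. There are also classes of any finite VCL dimension whose persistent constant is at most 8 (Theorem 3.4).

### 1.2 Benefits of the New Bounds

- **Both quantifiers at once.** Our bound for half-spaces uses one distribution, as Antos and Lugosi's does, and covers every sample size, as the VC bound does. Its constant approaches $d/2$, against an upper bound of $d+1$.

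- **A use for the marginal.** By Theorem 1.2, knowing the marginal does not improve the order of the peaks of a learning curve. We show that it improves the troughs polynomially.

- **A second role for the VCL dimension.** In Theorem 1.2 it is a leading constant. Here it bounds the metric dimension of the set of targets, and so controls an exponent.

### 1.3 Related Works

**Universal Learning.** The closest work is Bousquet et al. (2023). We take from it the $d$-VCL trees, and the idea of pruning a tree by a Ramsey argument so that labels off the target branch become uninformative. Hard distributions supported on a branch appear in Bousquet et al. (2021). Later extensions retain the quantifier "infinitely often" (Hanneke and Xu, 2024; Hanneke and Moran, 2026; Devale, Hanneke and Shaeiri, 2026).

**Slow Rates.** For the class of all functions, arbitrarily slow rates are known to hold at every $n$ (Devroye, Györfi and Lugosi, 1996, Theorem 7.2). That construction uses an infinite shattered set. Theorem 3.4 shows that a strong VCL tree cannot replace it.

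**Superefficiency.** Our learner for a fixed marginal descends from Hodges' estimator, which outputs a preselected guess whenever the data allow it. Le Cam (1953) obtained superefficiency along a subsequence on an uncountable set of Gaussian means; see Vovk (2009).

**Ramsey Theory.** Lemma 4.1 is an infinite version of the cube lemma of Shelah (1988). Coloring by a learner's prediction probabilities was used by Alon, Livni, Malliaris and Moran (2019) for private learning.

## 2 Preliminaries

**Notation 2.1.** We write $[N]=\{1,\dots,N\}$ and $\lambda$ for the empty string. The relation $u\preceq w$ means that $u$ is a prefix of $w$, and $u\prec w$ that it is a proper prefix. The $l$-th symbol of $w$ is $w(l)$.

### 2.1 Traditional Learning Theory

The domain $\mathcal X$ is Polish, and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is measurable in the sense of Bousquet et al. (2021). A distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ is *realizable* if $\inf_{h\in\mathcal H}\mathcal D(h(x)\ne y)=0$. In particular, a distribution on countably many labeled points is realizable if every finite set of them is consistent with $\mathcal H$.

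For a possibly randomized learner $A$, let $q(S,x)$ be the probability that it predicts 1 at $x$ after training on $S$. Then
$$\ell_n(A,\mathcal D)=\mathbb E_{S\sim\mathcal D^n}\,\mathbb E_{(x,y)\sim\mathcal D}\,|q(S,x)-y|.$$

### 2.2 Trees and Forests

All trees are infinite unless a height is given.

**Definition 2.2.** A *tree of widths* $N_1,N_2,\dots$ assigns a tuple $x_u\in\mathcal X^{N_k}$ to each sequence $u=(\sigma_1,\dots,\sigma_{k-1})$ with $\sigma_j\in\{0,1\}^{N_j}$. The *path to* $w$ gives $x_u$ the labels $\sigma$ whenever $u\sigma\preceq w$. The tree is *shattered* if every such path is consistent with some $h\in\mathcal H$.

A *$d$-VCL tree* has $N_k=d$, and a *strong VCL tree* has $N_k=k$. The dimension $\mathsf{VCL}(\mathcal H)$ is the supremum of the $d$ for which a $d$-VCL tree is shattered, or 0 if there is none.

**Definition 2.3.** A *$d$-forest* consists of $d$ many 1-VCL trees $(x^i_u)_u$, $i\in[d]$. It is *shattered* if, for any choice of one finite path in each tree, some $h\in\mathcal H$ is consistent with all $d$ paths.

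Descending the $d$ trees in parallel gives a $d$-VCL tree. So a shattered $d$-forest implies $\mathsf{VCL}(\mathcal H)\ge d$, and for $d=1$ the converse holds.

### 2.3 Learning Rates

**Definition 2.4.** A function $R$ is a *persistent lower bound* for $\mathcal H$ if for every learner $A$ there is a realizable $\mathcal D$ with $\ell_n(A,\mathcal D)\ge R(n)$ for all but finitely many $n$. It is persistent *with marginal $\mu$* if $\mathcal D$ can always be chosen to have marginal $\mu$ on $\mathcal X$.

## 3 Technical Overview

We begin with the bounds that persist.

**Theorem 3.1.** *Let $A$ be any learner.*

1. *If $\mathcal H$ shatters a $d$-forest and $\varepsilon\in(0,1)$, there is a realizable $\mathcal D$ such that for every $n\ge1$,*
$$\ell_n(A,\mathcal D)\ge(1-\varepsilon)\,\frac{d}{2(n+1)}\Big(1-\big(1-\tfrac1d\big)^{n+1}\Big).$$
2. *If $\mathcal H$ shatters a strong VCL tree, there is a realizable $\mathcal D$ with $\liminf_n n\,\ell_n(A,\mathcal D)/\ln n\ge1/2$.*

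*Proof idea.* For Item 1, we select pairs of oppositely labeled points along a branch of each tree, such that the learner treats the two points of a pair alike. Whether it does so depends on the pairs selected in the other trees, so the requirements are circular. A cube lemma satisfies them all at once.

For Item 2, each node on a branch stays hard until the sample reaches the next one. We stretch the range of each node by a logarithmic factor, paying with the probability that the next node is missed. ∎

Together with the upper bounds of Theorem 1.1, this gives a trichotomy.

**Corollary 3.2.** *Exactly one of the following holds.*

- *$\mathsf{VCL}(\mathcal H)=0$, and no function of the form $e^{-o(n)}$ is a persistent lower bound.*
- *$\mathsf{VCL}(\mathcal H)\ge1$ and no strong VCL tree is shattered. Then $1/(5n)$ is a persistent lower bound, and every persistent lower bound is $O(1/n)$.*
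- *A strong VCL tree is shattered, and $\ln n/(3n)$ is a persistent lower bound.*

The marginals in Theorem 3.1 depend on the learner. For classes of finite VCL dimension this is unavoidable.

**Theorem 3.3.** *Let $d\in\mathbb N$.*

1. *If $\mathsf{VCL}(\mathcal H)=d$, then for every $\mu$ there is a learner $A$ such that every realizable $\mathcal D$ with marginal $\mu$ satisfies*
$$\ell_n(A,\mathcal D)=O\big(d^2\,n^{-1-1/d}\ln n\big)\quad\text{for infinitely many }n,$$
*and also $\ell_n(A,\mathcal D)=O(d/n)$ for all sufficiently large $n$. The constants are universal.*
2. *If $\mathcal H$ shatters a $d$-forest, then $n^{-1-1/d}/\ln^4n$ is a persistent lower bound with some marginal $\mu$.*

*Proof idea.* The absence of a $(d+1)$-VCL tree makes the set of targets a countable union of sets of dimension at most $d$. So at infinitely many scales, the ball of radius about $1/n$ around the target is essentially covered by $n$ balls of radius about $n^{-1-1/d}$. The learner tries a different one at each sample size between $n$ and $2n$. For the converse we prune the forest into a $d$-dimensional set of targets and apply the Borel–Cantelli lemma. ∎

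The next result shows that in Theorem 3.1, forests cannot be replaced by $d$-VCL trees and the logarithm cannot be enlarged.

**Theorem 3.4.** *Each of the following holds for some class $\mathcal H$, some learner $A$, and all realizable $\mathcal D$.*

1. *$\mathcal H$ shatters a strong VCL tree, and $\liminf_n n\,\ell_n(A,\mathcal D)/\ln n\le1$.*
2. *For a prescribed $\alpha\in(0,1)$, the function $n^{-\alpha}/12$ is a persistent lower bound, and $\liminf_n n^\beta\ell_n(A,\mathcal D)=0$ for every $\beta<\alpha$.*
3. *For a prescribed $d\in\mathbb N$, $\mathsf{VCL}(\mathcal H)=d$ and $\liminf_n n\,\ell_n(A,\mathcal D)\le8$.*

For half-spaces the upper and lower bounds meet.

**Theorem 3.5.** *Consider closed half-spaces in $\mathbb R^d$. Every learner has a realizable distribution with $\ell_n\ge d/(7n)$ for all $n\ge d$. The function $c/n$ is a persistent lower bound for $c<d/2$, and is not one for $c>d+1$. The function $n^{-\beta}$ is persistent with some fixed marginal if $\beta>1+1/d$, and with no fixed marginal if $\beta<1+1/d$.*

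## 4 Proof of the Persistent Lower Bounds

### 4.1 Ingredients

**Lemma 4.1.** *For $\eta\in(0,1)$ and $L_1,L_2,\ldots\in\mathbb N$ there are integers $N_m\ge2$ as follows. Let $\Omega_m=\{(a,b):1\le a<b\le N_m\}$, and give $\Omega=\prod_m\Omega_m$ the product topology. Suppose that each $F_m:[N_m]\times\Omega\to[0,1]^{L_m}$ is continuous and does not depend on the coordinate $\omega_m$. Then some $\omega=((a_m,b_m))_m$ satisfies, for every $m$,*
$$\|F_m(a_m,\omega)-F_m(b_m,\omega)\|_\infty\le\eta. \tag{1}$$

*Proof.* Define recursively $J_m=L_m|\Omega_1|\cdots|\Omega_{m-1}|$ and $N_m=1+\lceil1/\eta\rceil^{J_m}$. Each condition (1) defines a closed subset of the compact space $\Omega$. It therefore suffices to satisfy the first $M$ conditions, for arbitrary $M$.

Fix the coordinates beyond $M$ arbitrarily, and choose $\omega_M,\dots,\omega_1$ in this order. At step $m$, associate to each $c\in[N_m]$ the list of values $F_m(c,\omega)$ over all choices of $\omega_1,\dots,\omega_{m-1}$. This is a point of $[0,1]^{J_m}$. By the pigeonhole principle, the lists of some $a<b$ differ by at most $\eta$ in each entry. Setting $\omega_m=(a,b)$ ensures condition $m$ regardless of the remaining choices. ∎

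**Lemma 4.2.** *Fix a learner, points $x_1,\dots,x_N$, a distribution $Q$ on $\mathcal X\times\{0,1\}$, and $p\in(0,1]$. For $\sigma\in\{0,1\}^N$, let $U_\sigma$ be uniform on the examples $(x_i,\sigma(i))$. Let $e_n(\sigma)$ be the learner's expected error on $U_\sigma$ after training on $n$ examples from $(1-p)Q+pU_\sigma$. If $\sigma$ is uniformly random, $\eta>0$ and $N\ge n/\eta$, then*
$$\Pr\big[e_n(\sigma)<\tfrac12-\eta\big]\le\frac{(n+1)^2}{\eta^2N}.$$

*Proof.* Generate each training example by drawing either from $Q$ or an index in $[N]$. A given index $i$ is never drawn with probability at least $1-n/N$, and in that case the sample is independent of $\sigma(i)$. Hence $\mathbb E e_n\ge\frac12-\frac\eta2$.

Flipping one bit of $\sigma$ changes $e_n$ by at most $(n+1)/N$. The Efron–Stein inequality gives $\operatorname{Var}e_n\le(n+1)^2/(4N)$, and Chebyshev's inequality completes the proof. ∎

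### 4.2 Proof of the Linear Bound

*Proof of Theorem 3.1, Item 1.* Choose $\rho,\eta\in(0,1)$ and $K>0$ with $\rho(1-\eta)(1-e^{-K})\ge1-\varepsilon$. Put $t_k=\rho^{k-1}/d$ and $p_k=t_k-t_{k+1}$. Identify $\mathbb N$ with the pairs $m=(i,k)\in[d]\times\mathbb N$. Take $N_m$ and $\Omega$ from Lemma 4.1, with $L_{(i,k)}=\lceil K/t_k\rceil$.

Each $\omega\in\Omega$ determines a branch in each tree, through the nodes
$$u_{i,1}=\lambda,\qquad u_{i,k+1}=u_{i,k}\,0^{b_{i,k}-1}\,1 .$$
For $c\in[N_{i,k}]$, let $z_{i,k}(c)$ be the point of tree $i$ at the node $u_{i,k}0^{c-1}$. The branch labels $z_{i,k}(a_{i,k})$ with 0 and $z_{i,k}(b_{i,k})$ with 1. Call the uniform distribution on these two examples *component* $(i,k)$.

Let $\mathcal D_\omega$ be the mixture that gives component $(i,k)$ weight $p_k$. The weights sum to $dt_1=1$. The mixture is realizable because the forest is shattered.

For $k\ge2$, let $\mathcal D_\omega^{i,k}$ be the normalized mixture that remains after deleting the components $(i,k')$ with $k'\ge k$. The deleted weight is $t_k$. Define
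$$F_{i,k}(c,\omega)=\Big(\mathbb E_{S\sim(\mathcal D_\omega^{i,k})^n}\;q\big(S,z_{i,k}(c)\big)\Big)_{n\le L_{(i,k)}},$$
and let $F_{i,1}=0$.

Neither $z_{i,k}(c)$ nor $\mathcal D_\omega^{i,k}$ depends on $\omega_{i,k}$. For continuity, suppose that $\omega$ and $\omega'$ agree on all coordinates $(i',k')$ with $k'\le l$, where $l\ge k$. They then define the same points $z_{i,k}(c)$, and their training distributions are within total variation distance $dt_{l+1}/(1-t_k)$. This tends to 0 as $l\to\infty$.

Fix $\omega$ as in Lemma 4.1, and let $n\ge1$. Consider $k\ge2$ with $nt_k\le K$. With probability $(1-t_k)^n$, no training example comes from a component $(i,k')$ with $k'\ge k$. Given this event, the sample is drawn from $\mathcal D_\omega^{i,k}$, so by (1) the expected error on component $(i,k)$ is at least $(1-\eta)/2$. Hence
$$\ell_n(A,\mathcal D_\omega)\ge\frac{d(1-\eta)}2\sum_{k\ge2:\ nt_k\le K}p_k(1-t_k)^n .$$

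Let $\tau=\min\{1/d,K/n\}$. The intervals $(t_k,t_{k-1}]$, for the $k$ in this sum, cover $(0,\tau]$. Since $p_k=\rho(t_{k-1}-t_k)$, the sum is at least
$$\rho\int_0^\tau(1-t)^n\,dt=\rho\,\frac{1-(1-\tau)^{n+1}}{n+1}\ge\rho\,(1-e^{-K})\,\frac{1-(1-1/d)^{n+1}}{n+1}.\qquad∎$$

### 4.3 Proof of the Logarithmic Bound

*Proof of Theorem 3.1, Item 2.* Let $\Lambda_1=0$ and $\Lambda_k=k!$ for $k\ge2$. Put
$$t_k=e^{-\Lambda_k},\qquad n_k=(\Lambda_{k+1}-2\Lambda_k)/t_{k+1}.$$
We construct $\mathcal D=\sum_k(t_k-t_{k+1})U_k$, where the $U_k$ are uniform distributions on labeled nodes along one branch. Such a $\mathcal D$ is realizable.

Having chosen $U_1,\dots,U_{k-1}$, descend to a node of width $N$. For large $N$, Lemma 4.2 and a union bound give a labeling $U_k$ of this node with the following property. For every $n\le n_k$, training on the normalized mixture of $U_1,\dots,U_k$ leaves expected error at least $\frac12-\frac1k$ on $U_k$. Move to the corresponding child and continue.

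A sample from $\mathcal D$ avoids all later components with probability $(1-t_{k+1})^n$. So, uniformly for $n\in[n_{k-1},n_k]$,
$$\frac{n\,\ell_n(A,\mathcal D)}{\ln n}\ge\big(\tfrac12-o(1)\big)\,g_k(n),\qquad g_k(n)=t_k(1-t_{k+1})^n\frac n{\ln n}.$$
The function $g_k$ is log-concave on $[e^2,\infty)$, so its minimum on this interval is at an endpoint.

At the left endpoint, $t_kn_{k-1}\sim\Lambda_k\sim\ln n_{k-1}$ and $n_{k-1}t_{k+1}\to0$. Hence $g_k(n_{k-1})\to1$. At the right endpoint,
$$g_k(n_k)\sim e^{-\Lambda_k}\,e^{-(\Lambda_{k+1}-2\Lambda_k)}\,e^{\Lambda_{k+1}}=e^{\Lambda_k}\to\infty.\qquad∎$$

## 5 Proof of the Fixed-Marginal Bounds

For a marginal $\mu$, write $\operatorname{dist}(f,g)=\mu(f\ne g)$, and let $\mathcal D_f$ be the law of $(x,f(x))$ for $x\sim\mu$.

### 5.1 Upper Bound

Let $\mathcal F$ be the closure of $\mathcal H$ in $L^1(\mu)$. It is separable. Every realizable distribution with marginal $\mu$ is $\mathcal D_f$ for some $f\in\mathcal F$, since hypotheses with error tending to 0 form a Cauchy sequence. We write $B(f,r)$ for closed balls in $\mathcal F$.

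Call $G\subseteq\mathcal F$ *thin* if for every family $(f_\sigma)_{\sigma\in\{0,1\}^{d+1}}$ in $G$, the set
$$\{x\in\mathcal X^{d+1}: f_\sigma(x)=\sigma\text{ for all }\sigma\} \tag{2}$$
is $\mu^{d+1}$-null. Here functions are applied coordinatewise.

**Claim 5.1.** *If $\mathsf{VCL}(\mathcal H)\le d$, then $\mathcal F$ is a countable union of thin sets.*

*Proof.* Let $V$ be the union of all open sets that are countable unions of thin sets. By separability, $V$ is itself such a union. Suppose that $K=\mathcal F\setminus V$ is nonempty. No open ball centered in $K$ meets $K$ in a thin set, since that ball would lie in $V$.

Number the finite sequences $w$ over $\{0,1\}^{d+1}$ by distinct positive integers $\operatorname{ind}(w)$, and pick $f_\lambda\in K$. Given $f_w\in K$, choose functions $f_{w\sigma}\in K$ within distance $r_w$ of $f_w$ whose set (2), denoted $E_w$, has measure $\delta_w>0$. Here $r_\lambda=1$, and otherwise
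$$r_w=\frac{2^{-\operatorname{ind}(w)-d-2}}{d+1}\,\min_{u\prec w}\delta_u .$$

Let $Z_u$ be the set of points at which $f_{w\sigma}\ne f_w$ for some $w\succ u$ and some $\sigma$. Then $\mu(Z_u)\le\delta_u/(2(d+1))$. Outside a single null set $Z$, every $f_w$ is a pointwise limit of members of $\mathcal H$. By a union bound, there is a tuple $x_u\in E_u$ with no coordinate in $Z_u\cup Z$.

If $u\sigma\preceq w$, then $f_w(x_u)=f_{u\sigma}(x_u)=\sigma$. So $f_w$ is consistent with the path to $w$, and hence so is some member of $\mathcal H$. Thus $(x_u)$ is a shattered $(d+1)$-VCL tree, a contradiction. ∎

**Theorem 5.2** (Haussler, 1995). *In a class of VC dimension at most $d$, under any probability measure, a set with pairwise distances greater than $r\in(0,1)$ has at most $e(d+1)(2e/r)^d$ members.*

**Claim 5.3.** *If $\mathsf{VCL}(\mathcal H)\le d$, there is a countably supported probability measure $\nu$ on $\mathcal F$ such that every $f\in\mathcal F$ has a constant $c_f>0$ with*
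$$\nu(B(f,r))\ge c_f\,r^d/\ln^{3/2}(1/r)\qquad\text{for }0<r\le\tfrac12 .$$

*Proof.* Take finitely many members of a thin set with pairwise distances greater than $r$, and draw an infinite i.i.d. sequence from $\mu$. Almost surely these functions shatter no $d+1$ of its terms, and their empirical distances eventually exceed $r$. So the bound of Theorem 5.2 applies to them.

Write $\mathcal F$ as a union of nonempty thin sets $\mathcal F_1,\mathcal F_2,\dots$. By the previous paragraph, $\mathcal F_i$ has a $2^{-k}$-net of size $O_d(2^{dk})$. Let $\nu$ mix the uniform distributions on these nets, with weights proportional to $2^{-i}k^{-3/2}$. The net with $k=\lceil\log_2(1/r)\rceil$ gives the bound. ∎

For $j\in\mathbb N$, define
$$m=2^j,\qquad s_j=2(d+4)j/m,\qquad j'=j+\lfloor j/d\rfloor,\qquad r_j=2s_{j'} .$$
Then $r_j\le16(d+4)j\,m^{-1-1/d}$. We consider only $j$ so large that $4r_j\le s_j$. Let $G_j$ be the set of $f\in\mathcal F$ satisfying
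$$\nu(B(f,r_j))\ge m^{-d-2}\quad\text{and}\quad\nu(B(f,2s_j))\le2m\,\nu(B(f,r_j)). \tag{3}$$

**Claim 5.4.** *Every $f\in\mathcal F$ lies in $G_j$ for infinitely many $j$.*

*Proof.* Let $v_j=2^{dj}\nu(B(f,2s_j))$. By Claim 5.3, there is $c>0$ with $v_j\ge cj^{-1/2}$ for all large $j$. Since $\nu(B(f,r_j))=2^{-dj'}v_{j'}$ and $dj'\le(d+1)j$, the first condition in (3) holds for all large $j$.

If the second condition fails at $j$, then $v_{j'}<2^{d(j'-j)-j-1}v_j\le v_j/2$. Suppose that it fails for all large $j$. Iterating $j\mapsto j'$ a total of $t$ times gives an index $j_t\le2^tj$ with
$$c\,(2^tj)^{-1/2}\le v_{j_t}\le2^{-t}v_j .$$
This is false for large $t$. ∎

*Proof of Theorem 3.3, Item 1.* Choose a maximal set of *centers* in $G_j$ with pairwise distances greater than $2r_j$. Their $r_j$-balls are disjoint, so by (3) there are at most $m^{d+2}$ centers. Order them by decreasing $\nu(B(g,r_j))$.

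Consider a center $g$ together with the earlier centers within distance $s_j$ of it. Their $r_j$-balls lie in $B(g,2s_j)$, and each has mass at least $\nu(B(g,r_j))$. By (3) there are at most $2m$ such centers, including $g$. We can therefore color the centers greedily with the integers in $[2m,4m)$, so that centers of the same color are more than $s_j$ apart.

On $n\in[2m,4m)$ examples, the learner proceeds as follows. For the finitely many smaller $n$, its output is arbitrary.

> If some center of color $n$ is consistent with the first $m$ examples, output the first such center. Otherwise, run the learner $A^*$ of Theorem 1.2 on the next $m$ examples.

Fix a target $f$, and write $\ell^*_m=\ell_m(A^*,\mathcal D_f)$. For large $m$ this is $O(d/m)$. The probability that some center farther than $s_j/2$ from $f$ is consistent is at most $m^{d+2}e^{-ms_j/2}\le m^{-2}$.

At most one center of color $n$ is within $s_j/2$ of $f$. If there is none, then $\ell_n\le m^{-2}+\ell_m^*$. If there is one, at distance $\delta$, then independence of the two subsamples gives
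$$\ell_n\le m^{-2}+\delta(1-\delta)^m+\min\{1,m\delta\}\,\ell^*_m . \tag{4}$$
In both cases $\ell_n=O(d/n)$ for large $n$.

If $f\in G_j$, then by maximality some center is at distance $\delta\le2r_j\le s_j/2$ from $f$. When $n$ is its color, (4) gives
$$\ell_n\le m^{-2}+O(d\,r_j)=O(d^2n^{-1-1/d}\ln n).$$
By Claim 5.4 this happens infinitely often. ∎

### 5.2 Lower Bound

We need a stronger form of the indifference property of Bousquet et al. (2023). The label of a point off the target branch should reveal only the side on which the branch passes it.

A *strong subforest* of height $k\le\infty$ is given by levels $l_0<l_1<\cdots$ and maps $\varphi_1,\dots,\varphi_d$ from the binary strings of length less than $k$ to binary strings. We require $|\varphi_i(u)|=l_{|u|}$ and $\varphi_i(u)b\preceq\varphi_i(ub)$ for $b\in\{0,1\}$.

**Theorem 5.5** (Milliken, 1979, product form). *For every finite coloring of the strong subforests of height 3, there is an infinite strong subforest all of whose strong subforests of height 3 have the same color.*

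Let $\mathcal Y=(\{0,1\}^{\mathbb N})^d$ be the set of $d$-tuples of branches.

**Lemma 5.6.** *If $\mathcal H$ shatters a $d$-forest, there are a $d$-forest $(z^i_v)$ and functions $f_y$, $y\in\mathcal Y$, on its points, as follows. Each $f_y$ is a pointwise limit of members of $\mathcal H$. If $v\prec y_i$, then $f_y(z_v^i)=y_i(|v|+1)$. Otherwise $f_y(z_v^i)$ depends only on $i$ and $y_i(|u|+1)$, where $u$ is the longest common prefix of $v$ and $y_i$.*

*Proof.* For each tuple $w=(w_1,\dots,w_d)$ of strings of equal length, fix $h_w\in\mathcal H$ consistent with the $d$ paths. Color a strong subforest of height 3 by the array
$$h_{(\varphi_1(c_1),\dots,\varphi_d(c_d))}\big(x^i_{\varphi_i(b)}\big),\qquad i\in[d],\quad b\in\{0,1\},\quad c_1,\dots,c_d\in\{0,1\}^2 .$$
Replace the forest by the subforest from Theorem 5.5, keeping the associated hypotheses.

Suppose that $|v|<|w_i|$ and $v\not\preceq w_i$. Let $l_0$ be the length of their longest common prefix, and let $l_1=|v|$. Some strong subforest on the levels $l_0,l_1,|w_i|$ contains $v$ in tree $i$ and $w_j$ in tree $j$ for every $j$. In it, $c_j=(w_j(l_0+1),w_j(l_1+1))$ and $b=1-w_i(l_0+1)$. Hence $h_w(x_v^i)$ depends only on $i$ and these $2d$ bits of $w$.

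We now give every node a level of its own. Choose an injection $\iota:[d]\times\{0,1\}^*\to\mathbb N$ that increases along branches. Let $\xi_i(\lambda)=0^{\iota(i,\lambda)}$, and let $\xi_i(ub)$ be $\xi_i(u)b$ padded with zeros to length $\iota(i,ub)$. Put $z^i_v=x^i_{\xi_i(v)}$.

For $y\in\mathcal Y$, let $w$ run through the truncations of $(\xi_1(y_1),\dots,\xi_d(y_d))$. If $v\prec y_i$, then $h_w(z^i_v)$ eventually equals $y_i(|v|+1)$. Otherwise the relevant levels are $l_0=\iota(i,u)$ and $l_1=\iota(i,v)$. As $\iota$ is injective, the $2d$ bits are all zero, except that $w_i(l_0+1)=y_i(|u|+1)$. So $f_y=\lim_wh_w$ exists and has the stated properties. ∎

*Proof of Theorem 3.3, Item 2.* Let $\mu$ give each point $z^i_v$ with $|v|=l$ the weight
$$a_l=\frac{2^{-l}}{d(l+1)(l+2)} .$$
The weights sum to 1, and each $\mathcal D_{f_y}$ is realizable by bounded convergence.

For $y\ne y'$, let $l$ be the largest integer such that $y_i$ and $y_i'$ share their first $l$ bits for all $i$. By Lemma 5.6, $f_y$ and $f_{y'}$ agree outside the $d$ subtrees rooted at these prefixes, and differ at one of the roots. Thus
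$$a_l\le\operatorname{dist}(f_y,f_{y'})\le2^{-l}. \tag{5}$$

Fix a learner $A$. If $\operatorname{dist}(f,g)=\delta$, the sample misses $\{f\ne g\}$ with probability $(1-\delta)^n$, and it is then the same under both targets. Therefore
$$\ell_n(A,\mathcal D_f)+\ell_n(A,\mathcal D_g)\ge\delta(1-\delta)^n. \tag{6}$$

Let $\psi=n^{-1-1/d}/\ln^4n$, and let $W_n$ be the set of $y$ with $\ell_n(A,\mathcal D_{f_y})<\psi$. By (5) this set is open. Partition $\mathcal Y$ into at most $(4n)^d$ cells according to the first $\lceil\log_22n\rceil$ bits of each branch.

Two members of $W_n$ in the same cell give targets at distance $\delta\le1/(2n)$, so (6) implies $\delta<4\psi$. By (5), they share their first $l^*$ bits in every branch, where $l^*=O(\ln n)$ is the least $l$ with $a_l<4\psi$. The uniform measure of $W_n$ is therefore at most
$$(4n)^d\,2^{-dl^*}=O_d\big((n\psi\ln^2n)^d\big)=O_d\Big(\frac1{n\ln^{2d}n}\Big).$$
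This is summable, so almost every $y$ lies in only finitely many $W_n$. ∎

## 6 Proof of the Separations

All three examples come from one construction. Fix widths $N_k$ and a *delay* $g\in\{1,2\}$. The points at *level* $k$ are the triples $(k,\tau,i)$ with $i\in[N_k]$ and $\tau\in\prod_{j\le k-g}\{0,1\}^{N_j}$, where $\tau$ is empty if $k\le g$. For each $\sigma\in\prod_{j\ge1}\{0,1\}^{N_j}$, the class contains the hypothesis
$$h_\sigma(k,\tau,i)=\mathbf 1\big[\tau\prec\sigma\text{ and }\sigma_k(i)=1\big].$$
The domain is countable and the class is compact under pointwise convergence. So every realizable $\mathcal D$ is labeled by some $h_\sigma$. Let $m_k$ be the mass of the positive points at level $k$, and put $T_k=\sum_{j\ge k}m_j$.

A positive example at level $k+g$ or deeper reveals $\sigma_1,\dots,\sigma_k$, and hence all labels at levels up to $k$. Let $A_0$ predict 1 exactly on the positive examples in its sample and on the points revealed to be positive in this way.

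The learner $A_0$ never errs on a negative point. It errs on a positive point of level $k$ and mass $p$ with probability at most $e^{-np-nT_{k+g}}$. Consequently, for all $k$ and $n$,
$$\ell_n(A_0,\mathcal D)\le T_{k+1}+\min\Big\{e^{-nT_{k+g}},\ \frac{N_1+\dots+N_k}n\Big\}. \tag{7}$$
If some $T_k$ is zero, there are finitely many positive atoms, and the error of $A_0$ decays exponentially. In analyzing $A_0$ we may therefore assume that all $T_k$ are positive. Then $L_k=\ln(1/T_k)$ is finite and tends to infinity.

*Proof of Theorem 3.4, Item 1.* Take $g=1$ and $N_k=k$, so that the domain forms a shattered strong VCL tree. For $n=\lceil(L_{k+1}+\sqrt{L_{k+1}})/T_{k+1}\rceil$, inequality (7) gives
$$\ell_n(A_0,\mathcal D)\le(1+o(1))\,T_{k+1}=(1+o(1))\frac{\ln n}n.\qquad∎$$

*Proof of Theorem 3.4, Item 2.* Let $t_1=1$ and $t_k=\exp(-\alpha^{-k})$ for $k\ge2$. Take $g=2$ and $N_k=\lceil t_{k+2}^{-4}\rceil$.

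If the upper bound fails for $A_0$, there are $0<\beta<\gamma<\alpha$ such that $\ell_n(A_0,\mathcal D)\ge n^{-\beta}$ for all large $n$. Applying (7) with $n=\lceil L_{k+2}/T_{k+2}\rceil$ gives $n^{-\beta}\le2T_{k+1}$. So $L_{k+1}\le\gamma L_{k+2}$ for large $k$, and $L_k=\Omega(\gamma^{-k})$. Applying (7) with $n=\lceil1/T_{k+1}\rceil$ gives $n^{1-\beta}\le2+kN_k$, so $L_{k+1}=O(\alpha^{-k})$. These estimates contradict $\gamma<\alpha$.

For the lower bound, fix a learner and draw $\sigma$ uniformly. Let $U_k$ be uniform on the $N_k$ points $(k,\tau,i)$ with $\tau\prec\sigma$, labeled by $h_\sigma$. Put $\mathcal D=\sum_k(t_k-t_{k+1})U_k$.

Because the delay is 2, only $U_k$ among $U_1,\dots,U_{k+1}$ depends on $\sigma_k$, and only through its labels. Condition on the other $\sigma_j$, and apply Lemma 4.2 to the normalized mixture of these $k+1$ components. With probability $1-O(t_{k+2})$, the error on $U_k$ is at least $1/4$ for all $n\le1/t_{k+2}$.

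By the Borel–Cantelli lemma, some $\sigma$ has this property for all large $k$. Since $t_k=t_{k+1}^\alpha$, for large $k$ and $1/t_{k+1}<n\le1/t_{k+2}$ we obtain
$$\ell_n\ge\tfrac14(t_k-t_{k+1})(1-t_{k+2})^n\ge\frac{1-o(1)}{4e}\,t_{k+1}^\alpha\ge\frac{n^{-\alpha}}{12}.\qquad∎$$

*Proof of Theorem 3.4, Item 3.* Take $g=1$ and $N_k=d$. The domain forms a shattered $d$-VCL tree. A shattered set lies along one branch, since it can be labeled all positive. It lies at one level, since a positive label determines all shallower labels. Hence the VC and VCL dimensions both equal $d$.

On $n$ examples, the learner reads $n\bmod2^d$ as a subset $G\subseteq[d]$. If the sample has a positive example, let $(k,\tau,\cdot)$ be a deepest one. The learner predicts as $A_0$ does. In addition, it predicts 1 on the points $(k,\tau,i)$ with $i\in G$, provided that none of them appears as a negative example.

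We first bound the error on negative points. Let $\kappa_k$ be the negative mass among the points $(k,\tau,i)$ with $\tau\prec\sigma$ and $i\in G$. The probability that the deepest positive example is at level $k$ and that this mass is missed equals
$$\int_{T_{k+1}}^{T_k}n(1-\kappa_k-t)^{n-1}dt\le(1-\kappa_k)^{n-1}\int_{T_{k+1}}^{T_k}n(1-t)^{n-1}dt .$$
Since $\kappa(1-\kappa)^{n-1}\le1/n$, negative points contribute at most 1 to $n\ell_n$. If some $T_k$ is zero, this finishes the proof.

Otherwise let $M=\limsup_kT_k/T_{k+1}\in[1,\infty]$, and let $k\to\infty$ along a subsequence attaining this limit. Choose $n$ between $1/T_{k+1}$ and $1/T_{k+1}+2^d$ such that $G=\{i:\sigma_k(i)=1\}$. Write $a_j=nm_j$ and $b_j=nT_{j+1}$. Then $b_k\ge1$, $b_k\to1$ and $b_{k-1}\to M$.

Positive points deeper than level $k$ contribute at most $b_k$ to $n\ell_n$. Those at level $k$ are all predicted correctly once one of them is sampled, so they contribute at most $a_ke^{-a_k}\le1/e$. Those at a level $j<k$ contribute at most $\min\{a_j,d\}\,e^{-b_j}$.

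The intervals $I_j=[b_j,\,b_j+\min\{a_j,1\})$ are disjoint, because $b_{j-1}=b_j+a_j$. Also $e^{-b_j}\le e^{1-u}$ for $u\in I_j$. There are two cases.

- If $M=\infty$, we use $\min\{a_j,d\}\le d|I_j|$. The levels $j<k$ contribute at most $d\int_{b_{k-1}}^\infty e^{1-u}du=o(1)$.
- If $M<\infty$, there is $j_0$ such that $a_j/b_j\le M-\frac12\le b_j$ whenever $j_0\le j<k$ and $k$ is large. As $b_j\ge1$, this gives $a_j\le b_j^2|I_j|$. These levels contribute at most $\int_0^\infty u^2e^{1-u}du=2e$, and the levels $j<j_0$ contribute $o(1)$.

Altogether, $\liminf_n n\ell_n\le2+1/e+2e<8$. ∎

## 7 Result for Half-Spaces

Write $\tilde x=(x,1)$, and let $\mathcal H_d$ consist of the functions $x\mapsto\mathbf 1[\langle w,\tilde x\rangle\ge0]$ on $\mathbb R^d$, for $w\in\mathbb R^{d+1}$.

**Lemma 7.1.** *$\mathcal H_d$ shatters a $d$-forest, and $\mathsf{VCL}(\mathcal H_d)=d$.*

*Proof.* For $\theta\in(0,1)^d$, the half-space $\sum_ix_i/\theta_i\ge1$ contains the point $te_i$ exactly when $t\ge\theta_i$. Repeatedly bisecting the unit segment of each coordinate axis thus gives a shattered $d$-forest.

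Suppose that a $(d+1)$-VCL tree is shattered. Let $z$ be a point of its root, and let $x_1,\dots,x_{d+1}$ form the child reached by the all-zero labeling. There is a nontrivial relation $c_0\tilde z=\sum_ic_i\tilde x_i$. After changing signs, either $c_0>0$, or $c_0=0$ and some $c_i<0$.

Take $w$ that labels $z$ with 0, and labels $x_i$ with 1 exactly when $c_i\ge0$. Then
$$c_0\langle w,\tilde z\rangle\le0\le\sum_ic_i\langle w,\tilde x_i\rangle,$$
and one of the inequalities is strict. This contradicts the relation. ∎

*Proof of Theorem 3.5.* The two linear lower bounds follow from Lemma 7.1 and Theorem 3.1, using $(1-1/e)/4>1/7$. The class has VC dimension $d+1$, so the one-inclusion learner of Haussler, Littlestone and Warmuth (1994) has $\ell_n\le(d+1)/(n+1)$ on every realizable distribution. The last assertion follows from Lemma 7.1 and both items of Theorem 3.3. ∎

## 8 Directions for Future Work

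We have not determined the best persistent constant for every class. It is at least half the supremum of the $d$ for which a $d$-forest is shattered, and at most $O(\mathsf{VCL}(\mathcal H))$. Theorem 3.4 shows that the upper bound can be far from tight. Likewise, for a general class of VCL dimension $d\ge1$, our results place the fixed-marginal exponent only in $[1+1/d,\,2]$.

It also remains to characterize the classes for which every $R(n)\to0$ is a persistent lower bound. Section 6 suggests that the answer depends on how much the deep nodes of a tree reveal about the shallow ones.

## References

N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56, 1998.

O. Bousquet, S. Hanneke, S. Moran, J. Shafer and I. Tolstikhin. Fine-grained distribution-dependent learning curves. *COLT*, 2023. arXiv:2208.14615.

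O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

T. Devale, S. Hanneke and A. Shaeiri. Agnostic marginal-nonuniform learning. arXiv:2611.12694, 2026.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

S. Hanneke and M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.*, 1, 1953.

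K. Milliken. A Ramsey theorem for trees. *J. Combin. Theory Ser. A*, 26:215–237, 1979. The product form is also stated as Theorem 2.2 of arXiv:2008.00268.

D. Schuurmans. Characterizing rational versus exponential learning curves. *J. Comput. System Sci.*, 55:140–160, 1997.

S. Shelah. Primitive recursive bounds for van der Waerden numbers. *J. Amer. Math. Soc.*, 1:683–697, 1988.

V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24:73–86, 2009.
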